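\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\renewenvironment{proof}{\noindent{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\B{\mathcal{B}}
\def\L{\mathcal{L}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\uH{\underline{H}}
\def\uJ{\underline{J}}
\def\eps{\varepsilon}

\begin{document}
\title{Systems of Ergodic BSDEs with Measurable Drivers\\ and Nash Equilibria of Ergodic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that, over a uniformly elliptic dissipative diffusion, every system of ergodic BSDEs with a Borel driver of polynomial growth has a solution which stays bounded in mean. No continuity or diagonal structure is required, but the solution need not be Markovian. Ergodic games in which finitely many players exert a bounded control on the drift therefore have a Nash equilibrium under the generalised Isaacs condition alone. For bounded costs and coefficients continuous in the actions, we drop that condition too, and determine all uniform equilibrium costs through scalar ergodic BSDEs.

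\noindent MSC: 60H10, 91A15, 49N70, 93E20

\noindent Keywords: Ergodic BSDE, discontinuous driver, Nash equilibrium, approachability
\end{abstract}

\section{Introduction}

Since the work of Hamad\`ene, Lepeltier and Peng \cite{HLP}, Nash equilibria of stochastic differential games have often been found by solving a system of backward stochastic differential equations (BSDEs). For long run average costs the relevant equations are the ergodic BSDEs (EBSDEs) of Fuhrman, Hu and Tessitore \cite{FHT} and Debussche, Hu and Tessitore \cite{DHT}. Systems of this kind were applied to games by Cohen and Fedyashov in \cite{CF}, which is our starting point. Their main theorem gives a Markovian solution, and hence an equilibrium, using two properties of the driver: it is continuous in $z$, and its $i$-th component is bounded by a multiple of $1+|z_i|$. Continuity is a serious restriction, since equilibria of static games jump as the payoffs vary. To our knowledge, all related results keep it or replace it by special structure. Borkar and Ghosh \cite{BG} take drift and costs additive across the players, and Bensoussan and Frehse \cite{BF} treat continuous quadratic Hamiltonians under structure conditions. In Hu, Liang and Tang \cite{HLT} each equation involves only its own row of $z$. Mannucci \cite{Man} and Hamad\`ene and Mu \cite{HM} allow discontinuities of bang-bang type in finite horizon. Continuity is also assumed by Qiao and Zhang \cite{QZ} in their description of finite horizon equilibrium values, and by Hamad\`ene, Shi and Wu \cite{HSW} for infinite horizon systems with time-integrable growth coefficients.

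The aim of this paper is to remove both hypotheses on the driver, for a uniformly elliptic dissipative forward process. Our main result (Theorem \ref{Tmain}) is that every finite system of EBSDEs with a Borel driver of polynomial growth has a solution whose $Y$ component is bounded in mean, uniformly in time and over all changes of drift up to a prescribed size. It also identifies the possible ergodic values, up to the boundary of a convex set. If the diagonal growth bound is kept, the solution can be taken uniformly as close as we wish to a function of the state, and it is Markovian when the driver is also continuous (Theorem \ref{Tdiag}). This contains the existence theorem of \cite{CF} for finitely many players. It yields an exact Nash equilibrium for games with bounded drift control under the generalised Isaacs condition alone (Theorem \ref{Tnash}). Two examples show that the Markov property cannot be retained once either hypothesis is dropped. In the last section we take bounded costs, Polish action spaces and coefficients continuous in the actions, and replace the Isaacs condition by one which is necessary and sufficient for a uniform equilibrium (Theorem \ref{Tset}).

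We exploit the absence of a terminal condition: $Y$ may be run forwards, with $Z$ as a control whose task is to keep it bounded. This view of continuation values is familiar from Sannikov \cite{San}, and we steer by the approachability rule of Blackwell \cite{Bla}. Describing payoffs by one scalar problem for each direction is the method of Fudenberg and Levine \cite{FL}. It was extended to finite stochastic games by H\"orner, Sugaya, Takahashi and Vieille \cite{HSTV}, and combined with a reduction of dimension by Fudenberg, Levine and Takahashi \cite{FLT}. We also borrow convexification from the theory of discontinuous ODEs \cite{Fil}, and bounds along a positively spanning set from Xing and \v{Z}itkovi\'c \cite{XZ}. Theorem \ref{Tset} is a counterpart for diffusions of results on repeated games by Tomala \cite{Tom} and Laclau and Tomala \cite{LT}. The principal new step is an alternative: either $Y$ can be pushed back from every direction, or some components of the system split off and have a Markovian solution.

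\section{Setup}

Let $W$ be a Brownian motion in $\bR^N$ with augmented natural filtration $\{\F_t\}_{t\ge0}$. The forward process solves
\[
 dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x_0\in\bR^N .
\]
We write $|\cdot|$ for the Euclidean norm of vectors and matrices. The following is in force throughout.

\begin{assumption}\label{Afwd}
The maps $b:\bR^N\to\bR^N$ and $\sigma:\bR^N\to\bR^{N\times N}$ are Lipschitz, $\sigma$ and $\sigma^{-1}$ are bounded, and $x\cdot b(x)\le c_0-\mu|x|^2$ for some $c_0,\mu>0$.
\end{assumption}

Fix an arbitrary $K>0$, and let $\B$ be the set of predictable $\bR^N$-valued processes $\beta$ with $|\beta|\le K$. On each $\F_T$ we denote by $\bE^\beta$ the expectation under the Girsanov measure which makes $W-\int\beta\,dt$ a Brownian motion. Put
\[
 \L v=\tfrac12\mathrm{Tr}(\sigma\sigma^\top\nabla^2v)+b\cdot\nabla v,\qquad Dv=\nabla v\,\sigma,\qquad V_m(x)=(1+|x|^2)^{m/2},
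\]
where gradients are rows and always $m\ge1$. By Assumption \ref{Afwd} there are $c_m,C_m>0$ with
\begin{equation}\label{lyap}
 \L V_m+K|DV_m|\le C_m-c_mV_m .
\end{equation}
Consequently, for all $\beta\in\B$ and $s\le t$,
\begin{equation}\label{mom}
 \bE^\beta[V_m(X_t)\,|\,\F_s]\le e^{-c_m(t-s)}V_m(X_s)+C_m/c_m .
\end{equation}

Let $\W$ be the space of functions $v\in\bigcap_{p<\infty}W^{2,p}_{loc}(\bR^N)$ such that $v$ and $\nabla v$ have polynomial growth. It\^o's formula holds for $v\in\W$, and $X$ spends zero time in any Lebesgue null set \cite[Chapter 2]{Kry}. We may thus replace Lebesgue measurable functions of $x$ by Borel versions. We use freely the maximum principles, the interior $W^{2,p}$ estimates and the solvability of the Dirichlet problem for strong solutions \cite[Theorems 9.1, 9.6, 9.11, 9.15]{GT}.

The rows of $z\in\bR^{n\times N}$ are denoted by $z_i$, so that $q^\top z=\sum_iq_iz_i$ for $q\in\bR^n$. Given a Borel map $f:\bR^N\times\bR^{n\times N}\to\bR^n$, we study the system
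\begin{equation}\label{EBSDE}
 Y_t=Y_T+\int_t^T[f(X_s,Z_s)-\lambda]ds-\int_t^TZ_sdW_s,\qquad 0\le t\le T<\infty,
\end{equation}
where $Y$ is continuous and adapted, $Z$ is predictable, and $\lambda\in\bR^n$ is the \emph{ergodic value}. Without a bound on $Y$ the equation would be trivial.

\begin{definition}
A solution of \eqref{EBSDE} is \emph{stable} (for the given $K$) if $|Z_t|\le CV_m(X_t)$ for some constants $C,m$, and
\[
 \sup_{\beta\in\B}\ \sup_{t\ge0}\ \bE^\beta|Y_t|<\infty .
\]
\end{definition}

We next describe the game. Player $i\in\{1,\dots,n\}$ takes actions in a separable metric space $\U_i$, and $\U=\U_1\times\dots\times\U_n$. We are given Borel maps $R:\bR^N\times\U\to\bR^N$ and $L:\bR^N\times\U\to\bR^n$ with
\[
 |R(x,u)|\le K,\qquad |L(x,u)|\le MV_m(x)
\]
for some $M,m$. A control is a predictable $\U$-valued process $u$. As $\sigma$ is invertible, this is a rule based on the past of $X$; the players do not observe each other's actions. Write $\bE^u=\bE^\beta$ for $\beta=R(X,u)$, and let $(a,u^{-i})$ be $u$ with its $i$-th component replaced by $a$. Set
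\[
 J^i_T(u)=\frac1T\,\bE^u\int_0^TL_i(X_t,u_t)dt,\qquad \uJ^i_T(u)=\inf_aJ^i_T(a,u^{-i}),
\]
the infimum being over all controls of player $i$. The ergodic cost is $J^i(u)=\limsup_{T\to\infty}J^i_T(u)$.

\begin{definition}
A control $u$ is a \emph{Nash equilibrium} if $J^i(u)\le J^i(a,u^{-i})$ for all $i$ and $a$. It is a \emph{uniform equilibrium with cost $\lambda$} if, for all $i$, both $J^i_T(u)$ and $\uJ^i_T(u)$ tend to $\lambda_i$ as $T\to\infty$.
\end{definition}

Every uniform equilibrium is a Nash equilibrium. The Hamiltonians are
\[
 H_i(x,z_i,u)=z_iR(x,u)+L_i(x,u).
\]

\begin{assumption}[generalised Isaacs condition]\label{Isaacs}
There is a Borel map $u^*:\bR^N\times\bR^{n\times N}\to\U$ such that, for all $i,x,z$ and $a\in\U_i$,
\[
 H_i^*(x,z):=H_i(x,z_i,u^*(x,z))\le H_i\big(x,z_i,(a,u^{*,-i}(x,z))\big).
\]
\end{assumption}

\begin{remark}
In \cite{CF} the drift is $Ax+F(x)$ with $A$ dissipative and $F$ bounded and Lipschitz, $\sigma$ is constant, $R$ does not depend on $x$, and $L$ is bounded and Lipschitz in $x$. Assumption \ref{Isaacs} is the first half of their Assumption 2. The second half, continuity of $H^*(x,\cdot)$, is not imposed here.
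\end{remark}

\begin{remark}\label{Rmixed}
Suppose the $\U_i$ are compact and $R,L$ are continuous in $u$. Replace each $\U_i$ by the set of probability measures on it, and integrate $R,L$ against the product measure. This \emph{relaxed} game always satisfies Assumption \ref{Isaacs}. Indeed, for each $(x,z)$ the static game with costs $H_i$ has an equilibrium by \cite{Gli}. The equilibria are the zeros of a function which is Borel in $(x,z)$ and continuous on the compact set of profiles, so they admit a Borel selection.
\end{remark}

\section{Ergodic BSDEs with measurable coefficients and stochastic games}

We first treat the systems which come from games. We then collect some facts about scalar equations, use them to solve general systems, and finally compare with the associated PDEs.

\subsection{Games with $n$ ergodic players}

There are two things to do: to check that a stable solution produces an equilibrium, and to construct one.

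\begin{theorem}\label{Tver}
Let Assumption \ref{Isaacs} hold, and let $(Y,Z,\lambda)$ be a stable solution of \eqref{EBSDE} with $f=H^*$. Then $u_t=u^*(X_t,Z_t)$ satisfies, for some $C$ and all $i$ and $T>0$,
\begin{equation}\label{rate}
 \lambda_i-C/T\le\uJ^i_T(u)\le J^i_T(u)\le\lambda_i+C/T .
\end{equation}
\end{theorem}

\begin{proof}
Let $\hat u=(a,u^{-i})$. Under the measure associated with $\hat u$, the drift of $Y^i$ is
\[
 \lambda_i-H^*_i(X,Z)+Z^iR(X,\hat u)\ \ge\ \lambda_i-L_i(X,\hat u),
\]
with equality if $\hat u=u$. Hence $TJ^i_T(\hat u)\ge\lambda_iT+Y^i_0-\bE^{\hat u}Y^i_T$, again with equality if $\hat u=u$. Stability gives \eqref{rate}.
\end{proof}

The construction rests on two analytic lemmas.

\begin{lemma}\label{Lmax}
Given $m$, there are a closed ball $B$ centred at $0$ and a constant $C$ with the following property. Let $\alpha,M\ge0$, and let $v\in\bigcap_pW^{2,p}_{loc}$ have polynomial growth and satisfy $\L v-K|Dv|-\alpha v\le MV_m$ a.e. Then:
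\begin{enumerate}[(i)]
\item $v\ge-\max_B|v|-CMV_m$;
\item if $\alpha>0$, then $v\ge-CM(V_m+1/\alpha)$;
\item if $\alpha=M=0$, then $v$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii) we may take $M>0$. Choose $m'$ larger than the order of growth of $v$, and put $w=v+(2M/c_m)V_m+\eps V_{m'}$ with $0<\eps\le M/C_{m'}$. Then $w\to+\infty$ at infinity, and by \eqref{lyap}
\[
 \L w-K|Dw|-\alpha w\le M(2C_m/c_m+1-V_m).
\]
The term $K|Dw|$ is a linear first order term with bounded coefficients. The right side is negative outside $B=\{V_m\le2C_m/c_m+1\}$, so the weak maximum principle gives $w\ge-\max_B|v|$. The right side is also at most $2MC_m/c_m$ everywhere, which gives $w\ge-2MC_m/(c_m\alpha)$ if $\alpha>0$. Now let $\eps\to0$.

For (iii), apply (i) to $v-\max_Bv$. This shows that $v\ge\min_Bv$, and the strong maximum principle concludes.
\end{proof}

\begin{lemma}\label{Lincl}
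Let $\Pi\subset\bR^n$ be a finite set whose nonnegative combinations fill $\bR^n$. Let $F(x,z)\subset\bR^n$ be nonempty, compact and convex. Suppose that, for each $d\in\bR^n$, the support function $\Sigma(x,z,d)=\max_{h\in F(x,z)}d\cdot h$ is $($Lebesgue$\,\otimes\,$Borel$)$-measurable in $(x,z)$ and upper semicontinuous in $z$. Suppose also that, for some $M>0$,
\begin{equation}\label{span}
 q\cdot h\ge-MV_m(x)-K|q^\top z|\qquad\text{for all }h\in F(x,z),\ q\in\Pi .
\end{equation}
Then there are $y\in\W^n$ and $\lambda\in\bR^n$ such that $y(0)=0$ and
\[
 \lambda-\L y(x)\in F(x,Dy(x))\quad\text{a.e.}
\]
Moreover $|\lambda|\le CM$, $|y|\le CMV_m$ and $|Dy|\le CMV_{m+1}$, with $C$ independent of $F$ and $M$.
\end{lemma}

\begin{proof}
The hypothesis on $\Pi$ gives
\begin{equation}\label{norm}
 |h|\le C\max_{q\in\Pi}(-q\cdot h),\qquad h\in\bR^n,
\end{equation}
so $|h|\le C(MV_m(x)+|z|)$ on $F(x,z)$. We shall twice use the following closure property. Let continuous functions $z^j$ converge locally uniformly to $z$, and let $h^j\in F(\cdot,z^j)$ converge weakly in $L^2_{loc}$ to $h$. Then $h\in F(\cdot,z)$ a.e. Indeed, Fatou's lemma and semicontinuity give $d\cdot h\le\Sigma(\cdot,z,d)$ a.e.\ for each rational $d$.

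\emph{Step 1: a discounted problem.} For $\alpha\in(0,1]$ put $F_\alpha(x,z)=F(x,z)/(1+\alpha|z|)$. This satisfies the same hypotheses as $F$ and is bounded by some $C_\alpha V_m$. The set $S$ of measurable $h$ with $|h|\le C_\alpha V_m$ is convex, and is compact and metrisable in the weak topology of $L^2(e^{-|x|}dx)$.

For $h\in S$, the equation $\alpha y-\L y=h$ has a solution $y^h\in\bigcap_pW^{2,p}_{loc}$ bounded by a fixed multiple of $V_m$. It is obtained from Dirichlet problems on large balls, with barriers supplied by \eqref{lyap}. By Lemma \ref{Lmax}(ii) it is the only solution of polynomial growth. Interior estimates and uniqueness show that $h\mapsto y^h$ is continuous from $S$ to $C^1_{loc}$.

Assign to $h$ the set of measurable selections of $F_\alpha(\cdot,Dy^h)$. This is a nonempty convex subset of $S$, and the assignment has closed graph by the closure property. The Kakutani--Fan--Glicksberg theorem \cite{Gli} gives $y_\alpha$ with
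\[
 \alpha y_\alpha-\L y_\alpha\in F_\alpha(\cdot,Dy_\alpha)\quad\text{a.e.}
\]

\emph{Step 2: uniform bounds.} By \eqref{span}, Lemma \ref{Lmax} applies to $q\cdot y_\alpha$ for each $q\in\Pi$. Part (ii) and \eqref{norm} give $|y_\alpha|\le CM(V_m+1/\alpha)$. Put
\[
 \lambda_\alpha=\alpha y_\alpha(0),\qquad \bar y_\alpha=y_\alpha-y_\alpha(0),\qquad\rho=\max_B|\bar y_\alpha| .
\]
Then $|\lambda_\alpha|+\alpha\rho\le CM$, and $v=q\cdot\bar y_\alpha$ satisfies
\begin{equation}\label{super}
 \L v-K|Dv|-\alpha v\le CMV_m .
\end{equation}
Part (i) and \eqref{norm} now give $|\bar y_\alpha|\le C(\rho+MV_m)$. We also have
\begin{equation}\label{ell}
 |\L\bar y_\alpha|\le|\bar y_\alpha|+C(MV_m+|D\bar y_\alpha|).
\end{equation}
By interior estimates, with the gradient absorbed by interpolation, $\bar y_\alpha/(\rho+M)$ is bounded in every $W^{2,p}_{loc}$, uniformly in $(F,M,\alpha)$.

We claim that $\rho\le CM$. If not, there is a sequence of data $(F,M,\alpha)$ and solutions along which $M/\rho\to0$, and hence $\alpha\to0$. A subsequence of $\bar y_\alpha/\rho$ converges in $C^1_{loc}$, and weakly in each $W^{2,p}_{loc}$, to a bounded function $\hat y$ with $\hat y(0)=0$ and $\max_B|\hat y|=1$. By \eqref{super} and Lemma \ref{Lmax}(iii), $q\cdot\hat y$ is constant for each $q\in\Pi$. Thus $\hat y=0$, a contradiction.

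\emph{Step 3: the limit.} Along a sequence $\alpha\to0$, $(\bar y_\alpha,\lambda_\alpha)$ converges in the same sense to a pair $(y,\lambda)$ with $|y|\le CMV_m$ and $|\lambda|\le CM$. The closure property, applied to $(1+\alpha|Dy_\alpha|)(\alpha y_\alpha-\L y_\alpha)$, gives the inclusion. Finally, $y$ satisfies \eqref{ell}. Rescale the ball of radius $1/V_1(x)$ about $x$ to the unit ball. The rescaled drift is bounded uniformly in $x$, so the interior estimate gives $|Dy(x)|\le CMV_{m+1}(x)$.
\end{proof}

\begin{theorem}\label{Tdiag}
Let Assumption \ref{Afwd} hold, and let $f$ be Borel with
\[
 |f_i(x,z)|\le MV_m(x)+K|z_i|,\qquad i=1,\dots,n .
\]
Then there are $y\in\W^n$ and $\lambda\in\bR^n$ such that, for every $x_0$ and $\eps>0$, the system \eqref{EBSDE} has a stable solution $(Y,Z,\lambda)$ with
\[
 |Y_t-y(X_t)|\le\eps,\qquad|Z_t-Dy(X_t)|\le\eps\qquad\text{for all }t\ge0,\ \text{a.s.}
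\]
If $f(x,\cdot)$ is continuous for every $x$, one can take $\eps=0$.
\end{theorem}

\begin{proof}
Let $F(x,z)$ be the convex hull of the set of limits of sequences $f(x,z^j)$, where the $z^j$ are rational matrices tending to $z$. Its support function is
\[
 \Sigma(x,z,d)=\lim_{\eta\downarrow0}\ \sup\{d\cdot f(x,z'):z'\text{ rational},\ |z'-z|<\eta\},
\]
which is Borel, and upper semicontinuous in $z$. Lemma \ref{Lincl}, with $\Pi=\{\pm e_1,\dots,\pm e_n\}$, gives $(y,\lambda)$ such that $\bar h:=\lambda-\L y$ belongs to $F(\cdot,Dy)$ off a Borel null set $\mathcal N$. We set $\bar h=0$ on $\mathcal N$. If $f(x,\cdot)$ is continuous then $F=\{f\}$, and It\^o's formula proves the last assertion.

In general we reproduce $\bar h$ by switching between nearby values of $z$. Enumerate the rational matrices. Let $\phi_\eta(x,d)$ be the first $z'$ with $|z'-Dy(x)|<\eta$ and, unless $x\in\mathcal N$,
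\begin{equation}\label{push}
 d\cdot(\bar h(x)-f(x,z'))\le\eta .
\end{equation}
Such a $z'$ exists because $d\cdot\bar h\le\Sigma(\cdot,Dy,d)$, and $\phi_\eta$ is Borel. We define $Z$ recursively, together with
\[
 A_t=\int_0^t[\bar h(X_s)-f(X_s,Z_s)]ds,\qquad I_t=\int_0^t[Z_s-Dy(X_s)]dW_s .
\]
Let $\delta=\min(1,\eps/3)$, $\eta_j=\delta^24^{-j}$, $\tau_0=0$ and $Z_0=Dy(x_0)$. For $j\ge1$ put
\[
 Z_t=\phi_{\eta_j}(X_t,A_{\tau_{j-1}}),\qquad\tau_{j-1}<t\le\tau_j,
\]
where $\tau_j$ is the first time after $\tau_{j-1}$ at which one of the following occurs:
\[
 \text{(a) }|A_t-A_{\tau_{j-1}}|=\delta/j,\quad\text{(b) }|I_t-I_{\tau_{j-1}}|=\delta2^{-j},\quad\text{(c) }t=\tau_{j-1}+1 .
\]
Expanding the square and using \eqref{push}, we find that on $[\tau_{j-1},\tau_j]$
\[
 |A_t|^2\le|A_{\tau_{j-1}}|^2+2\eta_j+\delta^2/j^2 .
\]
Summing over $j$ gives $|A|\le2\delta$, and clearly $|I|\le\delta$.

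We check that $\tau_j\to\infty$. Since $\bE|I_{\tau_j}-I_{\tau_{j-1}}|^2\le\eta_j^2$, step $j$ ends by (b) with probability at most $\delta^24^{-j}$. By Borel--Cantelli this happens finitely often. On $\{\sup_j\tau_j<\infty\}$, therefore, all but finitely many steps end by (a), and $A$ has infinite variation on a bounded interval. This is impossible, as $|dA_t/dt|\le CV_{m+1}(X_t)$.

Now put $Y=y(X)+A+I$. By It\^o's formula, $dY=(\lambda-f(X,Z))dt+Z\,dW$. The stated bounds hold, and they imply stability by \eqref{mom}.
\end{proof}

Since $|H^*_i(x,z)|\le MV_m(x)+K|z_i|$, Theorems \ref{Tver} and \ref{Tdiag} together with Remark \ref{Rmixed} give the following.

\begin{theorem}\label{Tnash}
Under Assumptions \ref{Afwd} and \ref{Isaacs}, the game of Section 2 has a Nash equilibrium. It is a uniform equilibrium, it satisfies \eqref{rate}, and its cost does not depend on $x_0$. In particular, the relaxed game has such an equilibrium whenever the $\U_i$ are compact and $R,L$ are continuous in $u$.
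\end{theorem}

\begin{remark}
When $H^*(x,\cdot)$ is continuous, the equilibrium is the stationary feedback $u^*(x,Dy(x))$, as in \cite{CF}. Our proof of this case is independent of theirs. It does not require consecutive Picard iterates to have the same limit along a subsequence.
\end{remark}

\subsection{One dimensional EBSDEs and a steering lemma}

Call $g:\bR^N\times\bR^N\to\bR$ \emph{regular}, with constants $(M,m)$, if $g(x,p)$ is Lebesgue measurable in $x$ and $K$-Lipschitz in $p$, and $|g(x,0)|\le MV_m(x)$. Lemma \ref{Lincl} with $n=1$ gives $v_g\in\W$ and a number $\Lambda(g)$ such that
\begin{equation}\label{scalar}
 \L v_g+g(\cdot,Dv_g)=\Lambda(g),\quad v_g(0)=0,\quad|v_g|\le CMV_m,\quad|Dv_g|\le CMV_{m+1}.
\end{equation}
Thus $\Lambda(g)$ is the ergodic value of a scalar Lipschitz EBSDE of the type studied in \cite{DHT}. We often write the formula for $g(x,p)$ inside $\Lambda(\cdot)$. The following properties are of a standard kind.

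\begin{lemma}\label{Lscalar}
Let $g$ be regular.
\begin{enumerate}[(i)]
\item If $w\in\W$ and $\L w+g(\cdot,Dw)\ge\lambda$ a.e., then $\lambda\le\Lambda(g)$. If $\lambda=\Lambda(g)$, then $w-v_g$ is constant and equality holds a.e. In particular $(v_g,\Lambda(g))$ is unique, and $\Lambda$ is monotone.
\item If $g_j\to g$ pointwise and the $g_j$ are regular with common constants, then $\Lambda(g_j)\to\Lambda(g)$.
\item Let $g_a(x,p)$ be Borel in $(x,p,a)$, with $a$ in a Polish space, and regular with common constants. Then $\sup_ag_a$ is regular, and $\Lambda(\sup_ag_a)$ is the supremum of $\Lambda(g_{a(x)}(x,p))$ over Borel maps $a(\cdot)$.
\item Let $dY=-\xi\,dt+\zeta\,dW$ be a scalar process on $[0,T]$, where $\xi\le g(X,\zeta)$ and $\int_0^T(|\xi|+|\zeta|^2)dt$ has all moments. Then $Y_0-\bE^\beta Y_T\le\Lambda(g)T+C$ for some $\beta\in\B$, with $C$ independent of $Y$ and $T$.
\end{enumerate}
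\end{lemma}

\begin{proof}
(i) The function $v=v_g-w$ satisfies $\L v-K|Dv|\le\Lambda(g)-\lambda$. If $\lambda\ge\Lambda(g)$, it is constant by Lemma \ref{Lmax}(iii), and then $\lambda=\Lambda(g)$.

(ii) By \eqref{scalar} and interior estimates, every subsequence of $(v_{g_j},\Lambda(g_j))$ has a further subsequence converging to a solution for $g$. Now use uniqueness.

(iii) The supremum $g=\sup_ag_a$ is universally measurable, and there is a universally measurable $a(\cdot)$ which attains it to within $\eps$ at $p=Dv_g(x)$ \cite[Propositions 7.47 and 7.50]{BS}. Take a Borel version and apply (i), with $w=v_g$, to the driver $g_{a(x)}$. The opposite inequality is monotonicity.

(iv) Choose $\beta$ with $(\zeta-Dv_g(X))\beta=K|\zeta-Dv_g(X)|$. Under the corresponding measure, $Y-v_g(X)$ has drift
\[
 -\xi+g(X,Dv_g(X))+K|\zeta-Dv_g(X)|-\Lambda(g)\ge-\Lambda(g).
\]
Take expectations and use \eqref{mom}.
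\end{proof}

A \emph{scheme of order $m$} is a pair $a=(h,\phi)$ of Borel maps from $\bR^N$ to $\bR^n$ and $\bR^{n\times N}$ respectively, both bounded by a multiple of $V_m$. Its value in the direction $q\in\bR^n$ is
\[
 k_a(q)=\Lambda\big(q\cdot h(x)-K|p-q^\top\phi(x)|\big).
\]
By Lemma \ref{Lscalar}, $k_a$ is continuous and positively homogeneous.

\begin{lemma}\label{Lsteer}
Let $\lambda\in\bR^n$, and let $\mathcal A$ be a family of schemes of order $m$. Suppose that for each unit vector $q$ some $a\in\mathcal A$ has $k_a(q)>q\cdot\lambda$. Then there is a constant $C$ and, for each $s\ge0$, a predictable process $(h_t,\phi_t)_{t>s}$ taking finitely many values in $\mathcal A$, such that
\[
 Y_t=\int_s^t[\lambda-h_r(X_r)]dr+\int_s^t\phi_r(X_r)dW_r
\]
satisfies $\bE^\beta[\,|Y_t|\,|\,\F_s]\le CV_{12m+6}(X_s)$ for all $t\ge s$ and $\beta\in\B$.
\end{lemma}

\begin{proof}
By compactness of the sphere we may assume that $\mathcal A$ is finite and that $\max_ak_a(q)\ge q\cdot\lambda+\delta|q|$ for all $q$, with $\delta>0$. Let $t_j=s+j\tau$, with $\tau$ to be chosen. Write $X_j,Y_j$ for the values at $t_j$, and $\bE_j=\bE^\beta[\,\cdot\,|\F_{t_j}]$. On $(t_j,t_{j+1}]$ we use the first scheme which maximises $k_a(Y_j)$. No constant below depends on $\beta$ or $s$.

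\emph{Step 1: one period.} Fix $a=(h,\phi)$ and $q$. Let $v$ be the solution of \eqref{scalar} which defines $k_a(q)$, so that $|v|\le C|q|V_m$. While $a$ is in use, the drift of $q\cdot Y-v(X)$ under $\bE^\beta$ is
\[
 q\cdot\lambda-q\cdot h+(q^\top\phi-Dv)\beta-\L v\ \le\ q\cdot\lambda-k_a(q).
\]
Let $\Delta_j=Y_{j+1}-Y_j$. On the event that $a$ is chosen at $t_j$, \eqref{mom} gives
\[
 q\cdot\bE_j\Delta_j\le(q\cdot\lambda-k_a(q))\tau+C'|q|V_m(X_j),
\]
with $C'$ independent of $\tau$. Almost surely this holds for all rational $q$, hence for all $q$. Taking $q=Y_j$, we obtain
\[
 Y_j\cdot\bE_j\Delta_j\le|Y_j|\big(-\delta\tau+C'V_m(X_j)\big).
\]
Also $\bE_j|\Delta_j|^2\le C(\tau)V_{2m}(X_j)$.

\emph{Step 2: a Lyapunov function.} Put $\langle y\rangle=(1+|y|^2)^{1/2}$, $\Phi_j=\langle Y_j\rangle+V_{2m+1}(X_j)$ and $\xi_j=\Phi_{j+1}-\Phi_j$. Concavity of the square root gives $\langle y+\Delta\rangle\le\langle y\rangle+(y\cdot\Delta+|\Delta|^2)/\langle y\rangle$. If $\tau$ is so large that $e^{-c_{2m+1}\tau}\le\frac12$, then
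\[
 \bE_j\xi_j\le-\delta\tau\frac{|Y_j|}{\langle Y_j\rangle}+\Big(C'V_m+\frac{C(\tau)}{\langle Y_j\rangle}V_{2m}+C''-\tfrac12V_{2m+1}\Big)(X_j),
\]
with $C''$ independent of $\tau$. Fix such a $\tau$ which also satisfies
\[
 \delta\tau/2\ge1+\sup_x\big(C'V_m+V_{2m}+C''-\tfrac12V_{2m+1}\big)(x).
\]
Then $\bE_j\xi_j\le-1$ if $|Y_j|\ge\max(1,C(\tau))$. The same is true, whatever $Y_j$ is, if $|X_j|$ is large enough. So there is a constant $\bar\Phi$ such that $\bE_j\xi_j\le-1$ on $\{\Phi_j\ge\bar\Phi\}$.

\emph{Step 3: boundedness in mean.} We decompose at the last visit below $\bar\Phi$, as in Pemantle and Rosenthal \cite{PR}. Fix $r\ge1$, and for $0\le i<r$ put
\[
 \Xi_i=|\xi_i|+\sum_{i<j<r}(\xi_j-\bE_j\xi_j).
\]
Considering the last $i<r$ with $\Phi_i<\bar\Phi$, or $i=0$ if there is none, we see that
\[
 \Phi_r\le\bar\Phi+\Phi_0+1+\sum_{i<r}\big(\Xi_i-(r-i)\big)^+\le\bar\Phi+\Phi_0+1+\sum_{i<r}\frac{|\Xi_i|^6}{(r-i)^5}.
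\]
By \eqref{mom}, $\bE_0|\xi_j|^6\le CV_{12m+6}(X_s)$ for all $j$. The inequalities of Burkholder and Minkowski then give $\bE_0|\Xi_i|^6\le C(r-i)^3V_{12m+6}(X_s)$. Hence $\bE_0\Phi_r\le CV_{12m+6}(X_s)$ uniformly in $r$. For $t\in[t_j,t_{j+1}]$ we have $\bE_0|Y_t-Y_j|\le CV_m(X_s)$, which finishes the proof.
\end{proof}

\subsection{Systems without diagonal structure}

Let $f$ now be any Borel map with
\begin{equation}\label{poly}
 |f(x,z)|\le M(1+|x|+|z|)^m
\end{equation}
for some $M,m$. For $q\in\bR^n$ define
\begin{equation}\label{G}
 G_q(x,p)=\sup_{z}\big\{q\cdot f(x,z)-K|p-q^\top z|\big\}\in(-\infty,\infty],
\end{equation}
and let $G^r_q$ be the same supremum over $|z|\le r$. Each $G_q^r$ is regular, so we can set
\[
 k(q)=\lim_{r\to\infty}\Lambda(G^r_q)\in(-\infty,\infty],\qquad Q=\{\lambda\in\bR^n:q\cdot\lambda\le k(q)\text{ for all }q\}.
\]
By Lemma \ref{Lscalar}, $k$ is an increasing limit of continuous, positively homogeneous functions. It is therefore lower semicontinuous, positively homogeneous, and bounded below on the unit sphere. We can now state our main result.

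\begin{theorem}\label{Tmain}
Let Assumption \ref{Afwd} hold, let $K>0$, and let $f$ be a Borel map satisfying \eqref{poly}.
\begin{enumerate}[(i)]
\item The system \eqref{EBSDE} has a stable solution.
\item The ergodic value of every stable solution lies in the closed convex set $Q$. Every interior point of $Q$ is the ergodic value of a stable solution.
\end{enumerate}
\end{theorem}

The next lemma deals with the case in which there is no room to steer.

\begin{lemma}\label{Lrigid}
Let $q_1,\dots,q_\ell\in\bR^n$ be linearly independent, let $q_0=-(q_1+\dots+q_\ell)$, and suppose that $\sum_{j=0}^\ell k(q_j)\le0$. Then there are $v_1,\dots,v_\ell\in\W$ and $\lambda_1,\dots,\lambda_\ell\in\bR$ with the following property. For a.e.\ $x$, every $z$ such that $q_j^\top z=Dv_j(x)$ for $j=1,\dots,\ell$ satisfies
\[
 \L v_j(x)+q_j\cdot f(x,z)=\lambda_j,\qquad j=1,\dots,\ell .
\]
\end{lemma}

\begin{proof}
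For any object with components indexed by $1,\dots,\ell$, let the index $0$ denote minus their sum. Choose $M'>0$ with $|q_j\cdot f(x,0)|\le M'V_m(x)$ for $0\le j\le\ell$. For $p\in\bR^{\ell\times N}$ put
\[
 F(x,p)=\big\{h\in\bR^\ell:-M'V_m(x)-K|p_j|\le h_j\le G_{q_j}(x,p_j)\ \text{ for }0\le j\le\ell\big\}.
\]
Taking $z=0$ in \eqref{G} shows that each of these $\ell+1$ intervals is nonempty. Their left endpoints have a negative sum. By independence there is a $z$ with $q_j^\top z=p_j$ for $j\ge1$, and hence for $j=0$ too. Therefore
\[
 \sum_{j=0}^\ell G_{q_j}(x,p_j)\ge\sum_{j=0}^\ell q_j\cdot f(x,z)=0 .
\]
It follows that $F(x,p)$ is nonempty. It is also compact and convex, and its support function is an upper semicontinuous function of the endpoints. The endpoints are jointly measurable, and for fixed $x$ each is either Lipschitz in $p$ or identically $+\infty$.

Lemma \ref{Lincl} thus applies in $\bR^\ell$, with $\Pi=\{e_1,\dots,e_\ell,-\sum_je_j\}$. It gives $v\in\W^\ell$ and $\lambda\in\bR^\ell$ such that the functions $h_j=\lambda_j-\L v_j$ have polynomial growth and
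\[
 h_j\le G_{q_j}(\cdot,Dv_j)\quad\text{a.e.},\qquad 0\le j\le\ell .
\]
We claim that these are equalities. Put
\[
 g^r_j(x,p)=\min\{G^r_{q_j}(x,Dv_j(x)),\,h_j(x)+1\}-K|p-Dv_j(x)| .
\]
These drivers are regular with common constants, and $g^r_j\le G^r_{q_j}$ because $G^r_{q_j}$ is $K$-Lipschitz. As $r\to\infty$ they increase to a driver $g_j$ with
\[
 g_j(\cdot,Dv_j)=\min\{G_{q_j}(\cdot,Dv_j),\,h_j+1\}\ge h_j .
\]
By Lemma \ref{Lscalar}(i) and (ii), $k(q_j)\ge\Lambda(g_j)\ge\lambda_j$. Since $\sum_{j=0}^\ell\lambda_j=0$, the hypothesis forces $\Lambda(g_j)=\lambda_j$ for each $j$. The equality case of Lemma \ref{Lscalar}(i) then gives $g_j(\cdot,Dv_j)=h_j$ a.e., which is the claim.

Take $x$ at which all these equalities hold, and $z$ as in the statement. Then $q_j\cdot f(x,z)\le G_{q_j}(x,Dv_j(x))=h_j(x)$ for $0\le j\le\ell$. Both sides sum to zero over $j$, so each inequality is an equality.
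\end{proof}

\noindent\textbf{Proof of Theorem \ref{Tmain}:} Suppose first that some $\lambda$ satisfies
\begin{equation}\label{strict}
 q\cdot\lambda<k(q)\qquad\text{for every unit vector }q .
\end{equation}
By Lemma \ref{Lscalar}(iii), the schemes $(f(\cdot,\phi),\phi)$ with $\phi$ bounded and Borel satisfy the hypothesis of Lemma \ref{Lsteer}. That lemma, with $s=0$ and $Z_t=\phi_t(X_t)$, gives a stable solution with ergodic value $\lambda$.

\emph{Part (ii).} Interior points of $Q$ satisfy \eqref{strict}, which proves the second assertion. For the first, let $(Y,Z,\lambda)$ be stable, with $|Z|\le CV_{m'}(X)$, and fix $q$. Let $g$ be the supremum in \eqref{G} restricted to $|z|\le CV_{m'}(x)$. This driver is regular. Restricting further to $|z|\le r$ and using Lemma \ref{Lscalar}(ii), we get $\Lambda(g)\le k(q)$. Lemma \ref{Lscalar}(iv), applied to $q\cdot(Y_t-\lambda t)$, and stability give $T\,q\cdot\lambda\le\Lambda(g)T+C$ for all $T$. Hence $\lambda\in Q$.

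\emph{Part (i).} We use induction on $n$, the case $n=0$ being empty. Consider
\[
 E=\{(q,t)\in\bR^n\times\bR:|q|=1,\ t\ge k(q)\}.
\]
If $E$ is empty, every $\lambda$ satisfies \eqref{strict}. Otherwise $E$ is closed, bounded in $q$, bounded below in $t$, and preserved by increasing $t$. By Carath\'eodory's theorem its convex hull is then closed. There are two cases.

\emph{Case 1: the convex hull does not contain the origin.} There are $\xi\in\bR^n$, $\theta\ge0$ and $\delta>0$ with $\xi\cdot q+\theta t\ge\delta$ on $E$. As $t$ is bounded below, we may increase $\theta$ slightly, at the cost of halving $\delta$, and so assume $\theta>0$. Then $\lambda=-\xi/\theta$ satisfies \eqref{strict}, and we are done.

\emph{Case 2: the convex hull contains the origin.} There are finitely many unit vectors $\hat q_j$, with $k(\hat q_j)$ finite, and a probability vector $(w_j)$ such that
\[
 \sum_jw_j\hat q_j=0,\qquad\sum_jw_jk(\hat q_j)\le0 .
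\]
The probability vectors satisfying the first relation form a polytope, and we may take $w$ to be a vertex at which the second sum is minimal. The $\hat q_j$ with $w_j>0$ are then affinely independent, so every linear relation among them is a multiple of the one displayed. Relabel the nonzero vectors $w_j\hat q_j$ as $q_0,\dots,q_\ell$. Then $\ell\ge1$, and the hypotheses of Lemma \ref{Lrigid} hold.

An invertible matrix $P$ carries stable solutions for $f$ to stable solutions for $Pf(x,P^{-1}z)$. We may therefore assume that $q_j=e_j$ for $1\le j\le\ell$. By Lemma \ref{Lrigid} and It\^o's formula, the triples
\[
 (Y^j,Z^j,\lambda_j)=(v_j(X),Dv_j(X),\lambda_j),\qquad 1\le j\le\ell,
\]
solve the first $\ell$ equations of \eqref{EBSDE}, whatever the other rows of $Z$ may be. They satisfy the stability bounds by \eqref{mom}. The remaining equations form a system of dimension $n-\ell$, with driver
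\[
 \big(f_i(x,Dv_1(x),\dots,Dv_\ell(x),z_{\ell+1},\dots,z_n)\big)_{i>\ell}.
\]
This is Borel and of polynomial growth, so the induction hypothesis completes the proof. \qed

\begin{remark}
If $n=1$ and $f$ is regular, then $k(\pm1)=\pm\Lambda(f)$. So $Q$ is a single point, and stability selects the usual ergodic value. In general both $Q$ and the solution may depend on $K$, and we do not determine which boundary points of $Q$ are attained.
\end{remark}

\subsection{Comparison with PDEs}

Solutions of the form $(Y,Z)=(y(X),Dy(X))$ with $y\in\W^n$ correspond, by It\^o's formula, to solutions of
\begin{equation}\label{PDE}
 \L y+f(x,Dy)=\lambda\quad\text{a.e.}
\end{equation}
We show that \eqref{PDE} may have no solution in $\W^n$, for any $\lambda$, as soon as either continuity or diagonal growth fails. In both examples $N=1$, $n=2$, $b(x)=-x$ and $\sigma=1$.

\medskip\noindent\emph{A discontinuous Hamiltonian.} Let $\U_i=\{-1,1\}$, $R=u_1$, $L_1=u_2+\frac12\cos x$ and $L_2=u_1u_2$. Assumption \ref{Isaacs} holds, and every selection has $u^*=(-s,s)$, where $s\in\{-1,1\}$ is the sign of $z_1$ when $z_1\ne0$. Suppose $y\in\W^2$ solves \eqref{PDE} with $f=H^*$, and let $s(x)$ be the resulting sign. Put $\rho(x)=\exp(-x^2-2\int_0^xs)$ and $w=\rho y_1'$. Then
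\[
 w'=\rho\,(2\lambda_1-2s-\cos x),\qquad w(\pm\infty)=0 .
\]
If $\lambda_1\ge0$, then $w'>0$ a.e.\ on $\{s=-1\}$, a set which contains $\{w<0\}$. Hence $w\ge0$. Since $w'=0$ a.e.\ on $\{w=0\}$, also $s=1$ a.e. In the same way, $\lambda_1\le0$ gives $w\le0$ and $s=-1$ a.e. In either case $c=2\lambda_1-2s$ is constant, and $w(\pm\infty)=0$ forces $|c|<1$. As $x\to-\infty$,
\[
 w(x)\Big/\int_{-\infty}^x\rho=c-\cos x+o(1).
\]
So $w$ changes sign, a contradiction. Thus $\eps=0$ is not possible in Theorem \ref{Tdiag}, even for games with two actions each.

\medskip\noindent\emph{A smooth affine driver.} Identify $\bR^2$ with $\mathbb C$, and let
\[
 \theta(x)=2\sqrt\pi\int_{-\infty}^xe^{-t^2}dt,\qquad f(x,z)=\tfrac{\mathrm i}{2}\theta'(x)z+e^{-\mathrm i\theta(x)} .
\]
Then \eqref{PDE} reads $(e^{-x^2+\mathrm i\theta}y')'=2\lambda e^{-x^2+\mathrm i\theta}-2e^{-x^2}$. As $\theta$ runs from $0$ to $2\pi$, we have $\int e^{-x^2+\mathrm i\theta}dx=0$. Integrating the equation over $\bR$ gives $0=-2\sqrt\pi$, which is absurd. Nevertheless \eqref{EBSDE} has a stable solution, by Theorem \ref{Tmain}.

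\section{Stochastic games without the Isaacs condition}

In this section we determine all uniform equilibrium costs. Assumption \ref{Isaacs} is replaced by the following.

\begin{assumption}\label{Acont}
The spaces $\U_i$ are Polish, $L$ is bounded, and $R$ and $L$ are continuous in $u$.
\end{assumption}

Define the Borel functions
\begin{gather*}
 \uH_i(x,z_i,u)=\inf_{a\in\U_i}H_i(x,z_i,(a,u^{-i})),\\
 \Gamma(x,z,u)=\sum_i(H_i-\uH_i)(x,z_i,u),\qquad e(x,u)=\inf_z\Gamma(x,z,u).
\end{gather*}
The function $e$ is nonnegative and bounded. It measures the gain from deviations which no choice of $z$ can deter. For $c\in\bR^n$ and $q\in\bR^n_+$ put
\begin{align*}
 \gamma(c)&=\Lambda\Big(\sup_u\big\{pR(x,u)+c\cdot L(x,u)-e(x,u)\big\}\Big),\\
 \kappa(q)&=\Lambda\Big(\sup_{z,u}\Big\{\sum_iq_i\uH_i(x,z_i,u)-K|p-q^\top z|\Big\}\Big).
\end{align*}
Both drivers are regular. For the second, note that $\sum_iq_i\uH_i\le K|q^\top z|+q\cdot L$. Let
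\[
 \E=\big\{\lambda:\ c\cdot\lambda\le\gamma(c)\text{ for all }c\in\bR^n,\ \ q\cdot\lambda\le\kappa(q)\text{ for all }q\in\bR^n_+\big\}.
\]
This set is convex and does not depend on $x_0$. It is compact, since $\gamma(c)\le|c|\sup|L|$. The first family of inequalities describes what the players can sustain, and the second how severely several suspects can be punished at once.

\begin{theorem}\label{Tset}
Under Assumptions \ref{Afwd} and \ref{Acont}, the following are equivalent for $\lambda\in\bR^n$.
\begin{enumerate}[(i)]
\item There is a uniform equilibrium with cost $\lambda$.
\item There are horizons $T_j\to\infty$ and controls $u^j$ such that $J^i_{T_j}(u^j)$ and $\uJ^i_{T_j}(u^j)$ tend to $\lambda_i$ for all $i$.
\item $\lambda\in\E$.
\end{enumerate}
In particular, a uniform equilibrium exists if and only if $\E\ne\emptyset$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). For $(T,u)=(T_j,u^j)$, solve the scalar Lipschitz BSDEs
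\[
 Y^i_t=\int_t^T\uH_i(X_s,Z^i_s,u_s)ds-\int_t^TZ^i_sdW_s .
\]
The data are bounded, so the solutions have all moments \cite{EPQ}. A change of measure, as in Theorem \ref{Tver}, gives $Y^i_0\le TJ^i_T(a,u^{-i})$ for every $a$. Choosing $a_t$ from a countable dense set so as to nearly attain $\uH_i$, we find $Y_0^i=T\uJ^i_T(u)$.

For $q\in\bR^n_+$, Lemma \ref{Lscalar}(iv) applied to $q\cdot Y$ gives $q\cdot\uJ_T(u)\le\kappa(q)+C/T$. Hence $q\cdot\lambda\le\kappa(q)$. Taking $\bE^u$ in the BSDEs gives
\[
 \frac1T\,\bE^u\int_0^Te(X,u)dt\le\frac1T\,\bE^u\int_0^T\Gamma(X,Z,u)dt=\sum_i\big(J^i_T(u)-\uJ^i_T(u)\big),
\]
which tends to zero. It\^o's formula for the solution of \eqref{scalar} defining $\gamma(c)$ gives
\[
 \bE^u\int_0^T[c\cdot L(X,u)-e(X,u)]dt\le\gamma(c)T+C .
\]
Hence $c\cdot\lambda\le\gamma(c)$, and (iii) holds.

Now assume (iii), and fix $\eps\in(0,1)$. In Steps 1 to 3, constants may depend on $\eps$.

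\emph{Step 1: a plan.} For a Borel feedback $\alpha:\bR^N\to\U$ and a bounded Borel function $\psi(x,u)$, put
\[
 \pi_\alpha(\psi)=\Lambda\big(pR(x,\alpha(x))+\psi(x,\alpha(x))\big).
\]
This is linear and monotone in $\psi$. The points $(\pi_\alpha(L),\pi_\alpha(e))$ form a bounded set $\mathcal C\subset\bR^n\times\bR_+$, and we claim that its closed convex hull contains $(\lambda,0)$. If not, there are $c$ and $\vartheta$ with
\[
 c\cdot\lambda>\sup_\alpha\{c\cdot\pi_\alpha(L)-\vartheta\pi_\alpha(e)\}.
\]
Increasing $\vartheta$ preserves this, so after scaling we may take $\vartheta=1$. By Lemma \ref{Lscalar}(iii) the supremum is then $\gamma(c)$, contradicting $\lambda\in\E$.

There are thus feedbacks $\alpha_1,\dots,\alpha_r$, with repetitions allowed, whose points in $\mathcal C$ have mean within $\eps$ of $(\lambda,0)$. Choose bounded Borel maps $\phi_j$ such that
\[
 \pi_{\alpha_j}\big(\Gamma(x,\phi_j(x),u)\big)\le\pi_{\alpha_j}(e)+\eps .
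\]
To do so, minimise $\Gamma$ over a large finite set of rational matrices containing $0$, and use Lemma \ref{Lscalar}(ii). Let $\bar L$ be the mean over $j$ of $\pi_{\alpha_j}(L)$. Let $\bar S_i$ be the mean of $\pi_{\alpha_j}(L_i-H_i+\uH_i)$, evaluated at $z=\phi_j(x)$. Then
\[
 |\bar L-\lambda|\le\eps,\qquad\bar S_i\ge\lambda_i-3\eps .
\]

\emph{Step 2: a punishment.} Consider the schemes $(\uH(\cdot,\phi,\alpha)-d,\phi)$, where $\phi$ is bounded and Borel, $\alpha$ is a Borel feedback and $d\in\bR^n_+$. They have order $1$, and they satisfy the hypothesis of Lemma \ref{Lsteer} for the vector $\lambda-\eps(1,\dots,1)$. Indeed, for a unit vector $q\in\bR^n_+$, the supremum of their values with $d=0$ is $\kappa(q)\ge q\cdot\lambda$, by Lemma \ref{Lscalar}(ii) and (iii). If instead some $q_i<0$, the value tends to $+\infty$ with $d_i$. So, from any deterministic time $t_0$, there are a control $u$ and a bounded process $Z$ for which the \emph{scores}
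\[
 dS^i_t=\uH_i(X_t,Z^i_t,u_t)dt-Z^i_tdW_t
\]
satisfy, for all $t\ge t_0$ and $\beta\in\B$,
\begin{equation}\label{punish}
 \bE^\beta[S^i_t-S^i_{t_0}\,|\,\F_{t_0}]\ge(\lambda_i-\eps)(t-t_0)-CV_{18}(X_{t_0}).
\end{equation}

\emph{Step 3: one block.} Let $\tau$ be a large integer and $T=\tau^2$. Divide $[s,s+T]$ into $\tau$ periods of length $\tau$, and start the scores from $S_s=0$. In successive periods use $(u,Z)=(\alpha_j(X),\phi_j(X))$, cycling through $j=1,\dots,r$. Raise an alarm at the first time $s+\nu\tau$, $1\le\nu\le\tau$, at which
\[
 S^i_{s+\nu\tau}<\bar S_i\nu\tau-\eps T\quad\text{for some }i,
\]
and follow Step 2 for the rest of the block. Let $\theta$ be the time of the alarm, or $s+T$ if there is none.

Take any $\beta\in\B$, and condition on $\F_s$. Under the cyclic plan, the increment of $S$ over one period has second moment at most $C\tau^2$. The largest of these $\tau$ increments therefore has mean at most $C\tau^{3/2}$. There was no alarm at time $\theta-\tau$, and $V_{18}(X_\theta)$ has mean at most $C\tau V_{18}(X_s)$. Together with \eqref{punish}, this gives
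\begin{equation}\label{blockdev}
 \bE^\beta[S^i_{s+T}\,|\,\F_s]\ge(\lambda_i-4\eps)T-C\tau^{3/2}V_{18}(X_s).
\end{equation}

Next consider the measure under which the cyclic plan is followed and alarms are ignored. Under it, $S^i$ has drift $L_i-H_i+\uH_i$. On each period apply It\^o's formula to the solution of \eqref{scalar} which defines the corresponding $\pi_{\alpha_j}$. This writes $S^i_{s+\nu\tau}-\bar S_i\nu\tau$ as a sum of three parts: a term of size $O(\tau)$ from the incomplete cycle, at most $2\tau$ boundary terms bounded by $CV_1(X)$, and a martingale with integrand bounded by $CV_2(X)$. By \eqref{mom} and Doob's inequality, the maximum over $\nu$ of its absolute value has conditional mean at most $C\tau V_2(X_s)$. The same bound holds for $\int_s^{s+T}L\,dt-\bar LT$.

An alarm thus has conditional probability at most $CV_2(X_s)/\tau$. The actual control $u$ agrees with the cyclic plan up to $\theta$, and $L$ is bounded, so
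\begin{equation}\label{blockpath}
 \Big|\bE^u\Big[\int_s^{s+T}L(X,u)dt\,\Big|\,\F_s\Big]-\lambda T\Big|\le\eps T+C\tau V_2(X_s).
\end{equation}
We fix $\tau$ so large that the deviations from $\lambda T$ allowed in \eqref{blockdev} and \eqref{blockpath} are at most $5\eps TV_{18}(X_s)$, for every $s$.

\emph{Step 4: concatenation.} Let $T^{(j)}$ be the block length obtained for $\eps=1/(j+1)$. For $j=1,2,\dots$ in turn, play the $j$-th block $n_j$ times, where $n_jT^{(j)}\ge jT^{(j+1)}$. Call the resulting control $u$. If $\hat u=(a,u^{-i})$, then $\uH_i(X,Z^i,u)\le Z^iR(X,\hat u)+L_i(X,\hat u)$. So on each block, under $\bE^{\hat u}$, the expected cost of player $i$ is at least the expected score.

We sum \eqref{blockdev} and \eqref{blockpath} over the blocks completed by time $t$, using that $\bE^\beta V_{18}(X_s)$ is bounded uniformly in $s$ and $\beta$. The unfinished block has length $o(t)$, and $L$ is bounded. Hence $J^i_t(u)\to\lambda_i$ and $\liminf_t\uJ^i_t(u)\ge\lambda_i$. Since $\uJ^i_t(u)\le J^i_t(u)$, this proves (i).
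\end{proof}

\begin{remark}
Cohen and Fedyashov \cite{CF} ask how finite horizon games are related to the ergodic game. Under Assumption \ref{Acont}, Theorem \ref{Tset} gives an answer at the level of costs: as the horizon grows, every limit point of average equilibrium costs is the cost of an exact ergodic equilibrium.
\end{remark}

\begin{remark}
By Theorem \ref{Tnash}, the Isaacs condition implies $\E\ne\emptyset$. The converse is false. Take $N=1$, $\U_1=\U_2=\{0,1\}$, $R=u_1+u_2$, $K=2$ and
\[
 L_1=u_2+\mathbf 1_{\{u_1\ne u_2\}},\qquad L_2=u_1+\mathbf 1_{\{u_1=u_2\}} .
\]
The static game at $z=0$ has no pure equilibrium, so Assumption \ref{Isaacs} fails. However, $z=(1,1)$ shows that $e(x,(0,0))=0$, so $\gamma(c)\ge c_2$. The choice $z=0$, $u=(1,1)$ shows that $\kappa(q)\ge q_1+q_2$. Thus $(0,1)\in\E$.
\end{remark}

\end{document}
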